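\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\Rh}{\hat{\mathcal{R}}}
\newcommand{\tmin}{\Delta t_{\min}}
\newcommand{\tmax}{\Delta t_{\max}}

\begin{document}

\title{A Short Proof of the Quantization Error Bound for Time Encoding of Bandlimited Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Naaman, Bernardo, Cohen and Eldar bounded the mean squared error (MSE) caused by quantizing the firing intervals of an integrate-and-fire time encoding machine (IF-TEM). This paper gives a short proof of their bound. The setting is theirs: a bandlimited input of finite energy, firing above the Nyquist rate, and i.i.d.\ uniform errors in the intervals. Two conventions are made explicit: the quantized intervals are bounded away from zero, and the limit of the iterative decoder is taken in mean power. The proof replaces the averaging window by a rational weight that asymptotically commutes with the decoder, and bounds the noise by one exact second-moment identity. It needs no linearization, small-step assumption or estimate of the accumulated timing error beyond the law of large numbers. The resulting bound is smaller than the original by the factor $\alpha^2/(\alpha+1)^2$, where $\alpha$ is the ratio of the bias to the amplitude bound.
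\end{abstract}

\begin{IEEEkeywords}
Quantization, time encoding machine, integrate-and-fire, bandlimited signals, mean squared error
\end{IEEEkeywords}

\section{Introduction}

A time encoding machine represents an analog signal by a sequence of instants and needs no sampling clock. The integrate-and-fire time encoding machine (IF-TEM) integrates its biased input and fires whenever the integral reaches a threshold. If it fires faster than the Nyquist rate, a bandlimited (BL) input can be recovered from the firing instants \cite{lazar,lazartoth} by an iteration that comes from irregular sampling theory \cite{grochenig,fg}. A digital system stores the intervals between firings with finitely many bits, so the decoder receives both perturbed measurements and perturbed instants.

Lazar and T\'oth \cite{lazartoth} studied this error for the asynchronous sigma-delta modulator. Naaman, Bernardo, Cohen and Eldar adapted their argument to the IF-TEM and obtained an explicit bound on the mean squared error (MSE) \cite[Theorem~2]{nbce}, which is the subject of this paper. Omar and Cohen \cite{omar} treat an adaptive sampler segment by segment, with compactly supported tapers for localization. Naaman, Kvich and Eldar \cite{nke} apply the bound to shift-invariant signals and point out that the interval errors accumulate.

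The argument in \cite{nbce} linearizes each measurement error with the mean value theorem. To support this step it estimates the drift of the reconstructed instants and takes the quantization step sufficiently small. It then invokes a bound from \cite{lazartoth} on sums of squared sinc pulses. Along the way, the decoder is moved through the averaging window, and the pulse positions are treated as independent of the errors that determine them.

We make two simplifications. First, we observe that an input of finite energy has zero mean power. The MSE is therefore the power of the decoded noise, and drifted and true measurements never have to be compared. That power is bounded by an identity in which the correlations between pulses contribute a square of favorable sign. This removes the linearization, the drift estimate and the sinc sums. Second, we average with the weight $1/(t+jL)$. Moving this weight through a sinc series leaves a single sinusoid of vanishing amplitude, so the usual $L^2$ contraction applies. In the i.i.d.\ error model of \cite{nbce}, with the conventions stated in Section~\ref{sec:prelim}, these steps give the full bound with a smaller constant.

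Section~\ref{sec:prelim} describes the sampler, the decoder and the MSE. Section~\ref{sec:quant} records elementary properties of the quantized instants and of the weight. Section~\ref{sec:error} proves the bound from three lemmas, and Section~\ref{sec:conc} concludes. The lemmas are proved in Appendices~\ref{app:1}--\ref{app:3}. Appendix~\ref{app:4} is a supplement, which verifies that the limits defining the decoder and the MSE exist.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

\subsection{IF-TEM Sampling of BL Signals}

We write $\|\cdot\|$ for the norm of $L^2(\mathbb{R})$. A function in $L^2(\mathbb{R})$ is BL if its Fourier transform vanishes outside $[-\Omega,\Omega]$. The orthogonal projection $P$ onto the BL functions is convolution with $g(t)=\sin(\Omega t)/(\pi t)$.

Fix a real BL signal $x$ with $\|x\|^2\le E$. By the Cauchy--Schwarz inequality, $|x(t)|\le c=\sqrt{E\Omega/\pi}$. An IF-TEM with bias $b=\alpha c$, $\alpha>1$, scaling $\kappa$ and threshold $\delta$ fires at instants $\{t_n\}_{n\in\mathbb{Z}}$, with $t_0=0$. The intervals $T_n=t_{n+1}-t_n$ satisfy
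\begin{equation}
y_n\triangleq\int_{t_n}^{t_{n+1}}x(t)\,dt=\kappa\delta-bT_n .
\label{eq:y}
\end{equation}
They lie between $\tmin=\kappa\delta/(b+c)$ and $\tmax=\kappa\delta/(b-c)$. The Nyquist condition is
\begin{equation}
R\triangleq\frac{\Omega\tmax}{\pi}=\frac{\kappa\delta}{\alpha-1}\sqrt{\frac{\Omega}{E\pi}}<1 .
\label{eq:R}
\end{equation}

\subsection{Reconstruction from Quantized Intervals}

A uniform quantizer with $K=2^N$ levels on $[\tmin,\tmax]$ has step
\begin{equation}
\Delta=\frac{\tmax-\tmin}{K}=\frac{2\tmax}{(\alpha+1)K}.
\label{eq:step}
\end{equation}
As in \cite{nbce}, its output is modeled as $\hat T_n=T_n+d_n$, where the $d_n$ are i.i.d.\ and uniform on $[-\Delta/2,\Delta/2]$, with variance $\sigma^2=\Delta^2/12$. Of the fact that a quantizer returns values in $[\tmin,\tmax]$, we retain only that
\begin{equation}
\hat T_n\ge\gamma\quad\text{for all $n$ and some constant }\gamma>0 .
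\label{eq:pos}
\end{equation}
Positivity is implicit in \cite{nbce}, where the decoder acts on an increasing sequence of instants. In the additive model, \eqref{eq:pos} is automatic when $(\alpha-1)K>1$.

The decoder forms the instants $\hat t_0=0$ and $\hat t_{n+1}=\hat t_n+\hat T_n$. Let $\hat s_n$ be the midpoint of $I_n=[\hat t_n,\hat t_{n+1})$, put $g_n(t)=g(t-\hat s_n)$, and define
\[
\Rh f=\sum_{n\in\mathbb{Z}}\Big(\int_{I_n}f\Big)g_n .
\]
The reconstruction is $\hat x=\sum_{k\ge0}f_k$, where
\begin{equation}
f_0=\sum_{n\in\mathbb{Z}}(\kappa\delta-b\hat T_n)g_n,\qquad f_{k+1}=f_k-\Rh f_k .
\label{eq:iter}
\end{equation}
We write $\hat x_m=f_0+\dots+f_m$ for the output after $m$ iterations.

\subsection{Problem Formulation}

For a locally square-integrable $f$, let
\[
M_f(L)=\frac1{2L}\int_{-L}^{L}|f(t)|^2dt .
\]
We say that $f$ has finite power if $\limsup_{L\to\infty}M_f(L)<\infty$. The quantity to be bounded is the MSE $\EX[\varepsilon^2]$, where
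\begin{equation}
\varepsilon^2=\lim_{L\to\infty}M_{x-\hat x}(L).
\label{eq:mse}
\end{equation}
In \cite{nbce}, $L$ runs through the multiples of $\tmin$. This gives the same limit, because $LM_f(L)$ is monotone.

The modes of convergence in \eqref{eq:iter} are not specified in \cite{nbce}. We take each sinc series to converge at every $t$, separately as $n\to\infty$ and $n\to-\infty$. The sum over $k$ is taken in mean power, the sense in which the error is measured:
\[
\lim_{m\to\infty}\limsup_{L\to\infty}M_{\hat x-\hat x_m}(L)=0 .
\]
Any statement about $\varepsilon^2$ presupposes that these limits exist, and the proof below uses only their existence. Appendix~\ref{app:4} shows that they do exist almost surely, so this is not an additional assumption.

\section{Quantization Analysis}
\label{sec:quant}

\subsection{The Quantized Instants}

By \eqref{eq:y} and the Cauchy--Schwarz inequality, $\sum_n y_n^2\le E\tmax$. Hence, as $|n|\to\infty$,
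\[
T_n\to\tau\triangleq\frac{\kappa\delta}{b}=\frac{\alpha-1}{\alpha}\,\tmax .
\]
By \eqref{eq:step}, $\tau+\Delta/2<\tmax$. Together with the strong law of large numbers, this gives, almost surely,
\begin{equation}
\hat t_n/n\to\tau,\qquad \hat T_n\le\tmax\ \text{for all large }|n| .
\label{eq:times}
\end{equation}

\subsection{A Weighted Form of the MSE}

For $L\ge1$ put
\[
w(t)=\frac{\sqrt{L/\pi}}{t+jL},
\]
so that $\|w\|=1$ and $\sup_t|w(t)|\to0$ as $L\to\infty$. Fubini's theorem gives
\[
\|wf\|^2=\frac4\pi\int_0^\infty M_f(Lr)\,\frac{r^2\,dr}{(1+r^2)^2},
\]
which is an average of $M_f$ with total mass one. Thus $\|wf\|^2$ tends to $\lim M_f$ when that limit exists, and always $\limsup\|wf\|^2\le\limsup M_f$. Conversely, $M_f(L)\le\pi\|wf\|^2$. In particular, $f$ has finite power exactly when $\|wf\|=O(1)$.

All asymptotic notation below refers to $L\to\infty$ for a fixed realization of $\{d_n\}$. We write $F\simeq G$ when $\|F-G\|\to0$.

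\section{Reconstruction Error with Quantization}
\label{sec:error}

\subsection{IF-TEM Quantization Noise}

The last expression in the following theorem is the bound of \cite[Theorem~2]{nbce}.

\begin{theorem}
\label{thm:main}
Let a real BL signal of energy at most $E$ be sampled by an IF-TEM with $b=\alpha\sqrt{E\Omega/\pi}$, $\alpha>1$ and $R<1$. Let the intervals be quantized to $N$ bits, with i.i.d.\ errors uniform on $[-\Delta/2,\Delta/2]$, and let \eqref{eq:pos} hold. Then the MSE defined in Section~\ref{sec:prelim} satisfies
\begin{align}
\EX[\varepsilon^2]&\le\frac{R}{(1-R)^2}\,\frac{\alpha^2}{\alpha^2-1}\,\frac{E\Omega}{3\pi}\,\frac1{2^{2N}}\label{eq:bound}\\
&<\frac{R}{(1-R)^2}\,\frac{\alpha+1}{\alpha-1}\,\frac{E\Omega}{3\pi}\,\frac1{2^{2N}}.\nonumber
\end{align}
The same holds with $\hat x$ replaced by any $\hat x_m$.
\end{theorem}

We use three lemmas, proved in Appendices~\ref{app:1}--\ref{app:3}. The first is the classical contraction estimate \cite{grochenig,fg,lazartoth}. The second moves the weight through the decoder, and the third bounds the noise.

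\begin{lemma}
\label{lem:1}
The operator $\Rh$ maps $L^2(\mathbb{R})$ boundedly into the BL functions. If $f$ has finite power, then
\[
\|(P-\Rh)(wf)\|\le R\|wf\|+o(1).
\]
\end{lemma}

\begin{lemma}
\label{lem:2}
If $f$ has finite power and the series $\Rh f$ converges at every $t$, then
\[
w\Rh f\simeq\Rh(wf)\simeq\sum_n w(n\tau)\Big(\int_{I_n}f\Big)g_n .
\]
\end{lemma}

\begin{lemma}
\label{lem:3}
For every deterministic sequence $\{z_n\}\in\ell^2$,
\[
\EX\Big\|\sum_n z_nd_ng_n\Big\|^2\le\frac{\alpha+1}{\alpha}\,\frac{\Omega\sigma^2}{\pi}\sum_n|z_n|^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $f_0=\Rh u$, where $u$ is the bounded step function equal to $(y_n-bd_n)/\hat T_n$ on $I_n$. By Lemma~\ref{lem:2},
\begin{equation}
wf_0\simeq\Rh(wu)\simeq-b\,\xi_L,\qquad \xi_L\triangleq\sum_n w(n\tau)d_ng_n .
\label{eq:first}
\end{equation}
The terms containing $y_n$ disappear because they form the image under $\Rh$ of a step function of squared norm at most $\gamma^{-1}\sup|w|^2\sum_ny_n^2$, which tends to zero.

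By \eqref{eq:first}, $f_0$ has finite power and $wf_0\simeq P(wf_0)$. If $f_k$ has these two properties, Lemma~\ref{lem:2} gives
\[
wf_{k+1}=wf_k-w\Rh f_k\simeq(P-\Rh)(wf_k).
\]
The right side is BL, and Lemma~\ref{lem:1} bounds its norm by $R\|wf_k\|+o(1)$. So $f_{k+1}$ has the same two properties, and by induction
\begin{equation}
\|wf_k\|\le R^k\|wf_0\|+o(1)\quad\text{for each }k .
\label{eq:geom}
\end{equation}
Summing over $k\le m$ and using $\|wx\|\to0$, we obtain
\[
\|w(x-\hat x_m)\|\le\frac{b\,\|\xi_L\|}{1-R}+o(1).
\]
Letting $L\to\infty$ and then $m\to\infty$ yields
\[
\varepsilon^2\le\frac{b^2}{(1-R)^2}\liminf_{L\to\infty}\|\xi_L\|^2 ,
\]
both for $\hat x_m$ and for $\hat x$.

The Riemann sums $\tau\sum_n|w(n\tau)|^2$ tend to $1$. Fatou's lemma along integer $L$ and Lemma~\ref{lem:3} therefore give
\[
\EX[\varepsilon^2]\le\frac{b^2}{(1-R)^2}\,\frac{\alpha+1}{\alpha}\,\frac{\Omega\sigma^2}{\pi\tau}.
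\]
Substituting $b^2=\alpha^2E\Omega/\pi$, $\tau=(\alpha-1)\tmax/\alpha$ and $\sigma^2=\tmax^2/(3(\alpha+1)^2K^2)$ gives \eqref{eq:bound}. The strict inequality is $\alpha^2<(\alpha+1)^2$.
\end{proof}

\subsection{Comparison with Uniform Sampling}

The long-run oversampling factor of the IF-TEM is $OS=\pi/(\Omega\tau)$. At this rate, the usual white-noise model assigns the MSE $c^2/(3K^2\,OS)$ to a uniform sampler with a $K$-level amplitude quantizer. The right side of \eqref{eq:bound} is this value multiplied by
\[
\frac{\alpha^3}{(\alpha-1)^2(\alpha+1)(1-R)^2}.
\]
This factor exceeds one, and tends to one as $\alpha\to\infty$ and $R\to0$.

We do not claim the advantage over uniform sampling stated in \cite[Theorems~3 and~4]{nbce}. Its derivation gains a factor $1/2$ by writing $\Omega/\pi$ as half the Nyquist rate, whereas that paper defines the Nyquist rate to be $\Omega/\pi$. This point does not affect the MSE bound itself.

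\section{Conclusion}
\label{sec:conc}

For finite-energy BL inputs and i.i.d.\ uniform interval errors, with the conventions of Section~\ref{sec:prelim}, the MSE bound of \cite{nbce} follows from the classical contraction estimate, one summation by parts and one second-moment identity. The argument accounts exactly for the dependence between the errors and the reconstructed instants, and it lowers the bound by the factor $\alpha^2/(\alpha+1)^2$.

\appendices

\section{Proof of Lemma~\ref{lem:1}}
\label{app:1}

This is the argument of \cite{grochenig,fg}. Let $F\in L^2(\mathbb{R})$ be supported on finitely many $I_n$, and put $h=PF-\Rh F$. Since $h$ is BL, $\langle h,g_n\rangle=h(\hat s_n)$, and so
\[
\|h\|^2=\sum_n\int_{I_n}\overline{F(t)}\,\big(h(t)-h(\hat s_n)\big)\,dt .
\]
Wirtinger's inequality on the two halves of $I_n$ gives $\int_{I_n}|h-h(\hat s_n)|^2\le(\hat T_n/\pi)^2\int_{I_n}|h'|^2$. With the Cauchy--Schwarz inequality and $\|h'\|\le\Omega\|h\|$, this yields
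\begin{equation}
\|PF-\Rh F\|^2\le\frac{\Omega^2}{\pi^2}\sum_n\hat T_n^2\int_{I_n}|F|^2 .
\label{eq:fg}
\end{equation}
The $\hat T_n$ are bounded. Hence, for every $F\in L^2(\mathbb{R})$, the series $\Rh F$ converges in $L^2$ and satisfies \eqref{eq:fg}. Its terms are BL, so it also converges uniformly.

Now take $F=wf$. By \eqref{eq:times}, only finitely many $\hat T_n$ exceed $\tmax$, and their terms tend to zero because $\sup|w|\to0$. The remaining terms contribute at most $R^2\|wf\|^2$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:2}}
\label{app:2}

Put $a_n=\int_{I_n}f$. Let $\theta_n$ be either $n\tau$ or $\hat s_n$, and let $v$ equal $w(\theta_n)$ on $I_n$. For $t\in I_n$ we have $|v(t)/w(t)-1|=|t-\theta_n|/|\theta_n+jL|$, whose numerator is $o(|n|)$ by \eqref{eq:times}. Thus $v/w\to1$ uniformly, and by Lemma~\ref{lem:1},
\[
\sum_nw(\theta_n)a_ng_n=\Rh(vf)\simeq\Rh(wf).
\]
It remains to compare this sum, for $\theta_n=\hat s_n$, with $w\Rh f$. Since $w(t)-w(s)=w(t)(s-t)/(s+jL)$,
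\[
w\Rh f-\sum_nw(\hat s_n)a_ng_n=w\rho_L,
\]
where
\[
\rho_L(t)=\sum_na_ng_n(t)\,\frac{\hat s_n-t}{\hat s_n+jL}.
\]
For fixed $t$, the multiplier $(s-t)/(s+jL)$ is bounded and has total variation $\pi|t+jL|/L$ in $s$, both uniformly in $L\ge1$. The series $\sum_na_ng_n(t)$ converges. By Abel's test, the series for $\rho_L(t)$ therefore converges uniformly in $L$. Each of its terms tends to zero, so $\rho_L(t)\to0$.

Finally, $g_n(t)(\hat s_n-t)=\pi^{-1}\sin\Omega(\hat s_n-t)$. Hence $\rho_L$ is a sinusoid:
\[
\rho_L(t)=\rho_L(0)\cos\Omega t+\rho_L\big(\tfrac{\pi}{2\Omega}\big)\sin\Omega t .
\]
It follows that $\|w\rho_L\|\le\sup_t|\rho_L(t)|\to0$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:3}}
\label{app:3}

By Fatou's lemma we may assume that finitely many $z_n$ are nonzero. Fix $|\omega|\le\Omega$ and put
\[
X=\sum_nz_nd_ne^{-j\omega\hat s_n},\qquad Y=\sum_nz_ne^{-j\omega\hat s_n}.
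\]
Let $d$ have the law of $d_n$. By symmetry,
\[
\EX[de^{j\omega d/2}]=j\lambda\,\EX[e^{j\omega d/2}],\qquad
\lambda\triangleq\frac{\EX[d\sin(\omega d/2)]}{\EX[\cos(\omega d/2)]}.
\]
By \eqref{eq:R} and \eqref{eq:step}, $\Omega\Delta<2\pi/(\alpha+1)$. So $|\omega d/2|<\pi/4$, the denominator of $\lambda$ is at least $1/\sqrt2$, and
\[
\lambda^2\le\frac{\Omega^2\sigma^4}{2}=\frac{(\Omega\Delta)^2\sigma^2}{24}\le\frac{\pi^2\sigma^2}{6(\alpha+1)^2}\le\frac{\sigma^2}{\alpha}.
\]
For $k<n$, the difference $\hat s_n-\hat s_k$ is $(d_k+d_n)/2$ plus a variable independent of $(d_k,d_n)$. Factoring the expectation, as is usual for renewal pulse trains, gives
\[
\EX\big[d_kd_ne^{j\omega(\hat s_n-\hat s_k)}\big]=-\lambda^2\,\EX\big[e^{j\omega(\hat s_n-\hat s_k)}\big].
\]
All off-diagonal terms therefore cancel in the identity
\[
\EX|X|^2+\lambda^2\,\EX|Y|^2=(\sigma^2+\lambda^2)\sum_n|z_n|^2 .
\]
Hence $\EX|X|^2\le(1+1/\alpha)\sigma^2\sum_n|z_n|^2$. The lemma follows from Parseval's relation $\|\sum_nz_nd_ng_n\|^2=\frac1{2\pi}\int_{-\Omega}^{\Omega}|X|^2d\omega$.\hfill$\square$

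\section{Existence of the Limits}
\label{app:4}

This appendix plays no part in the estimate. It shows that the quantity estimated is well defined, by the standard device of approximating with functions of finitely many independent variables \cite[Sec.~21]{billingsley}.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main}, almost surely the sinc series in \eqref{eq:iter} converge at every $t$, the sequence $\hat x_m$ converges in mean power, and the limit \eqref{eq:mse} exists for $\hat x$ and for each $\hat x_m$.
\end{proposition}

\begin{proof}
Write $|Z|_2=(\EX|Z|^2)^{1/2}$. The positive constants $C,\eta$ may change from line to line, but do not depend on $l,n,p,q$. Call a real random sequence $\{a_n\}$ \emph{local} if $\sup_n|a_n|_2<\infty$ and, for each $p\ge1$,
\[
|a_n-a_n^{(p)}|_2\le Cp^{-\eta},\qquad a_n^{(p)}=\Phi_p(\hat T_{n-p},\dots,\hat T_{n+p}),
\]
for some continuous $\Phi_p$ with $|\Phi_p|\le Cp^C$. The coefficients of $f_0$ are local. Let $\{a_n\}$ be any local sequence, and consider $f=\sum_la_lg_l$.

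\emph{Sinc series.} Put $\varphi=|\EX e^{j\Omega d}|<1$. If $l'-l>2p$, the $d_i$ with $l+p<i<l'-p$ enter $a_l^{(p)}a_{l'}^{(p)}e^{j\Omega(\hat s_{l'}-\hat s_l)}$ only through the factors $e^{j\Omega d_i}$. Its expectation thus has modulus at most $C\varphi^{l'-l-2p-1}$. Fix $n$ and let
\[
Z_q=\frac1q\sum_{l=n+1}^{n+q}a_le^{j\Omega\hat s_l}.
\]
Then $|Z_q|_2\le C(p^{-\eta}+\sqrt{p/q})$, and $p=\lceil\sqrt q\,\rceil$ gives $|Z_q|_2\le Cq^{-\eta}$. Also $|Z_{q+1}-Z_q|_2\le C/q$. Summing the increments of $|Z_q|^2$ gives $\EX\sup_{q\ge p}|Z_q|^2\le Cp^{-\eta}$.

For $t\in I_n$ and $l=n+q$, the weights $1/(\hat s_l-t)$ are $O(1/q)$ with successive differences $O(1/q^2)$, by \eqref{eq:pos}. Summation by parts bounds every sum $\sum_{l=n+p+1}^{n+p'}a_lg_l(t)$, uniformly on $I_n$, by
\[
C\sup_{q\ge p}|Z_q|+C\sum_{q\ge p}|Z_q|/q .
\]
This bound decreases in $p$ and has norm $|\cdot|_2$ at most $Cp^{-\eta}$. The indices $l<n$ are treated in the same way. So $f$ converges uniformly on each $I_n$ almost surely. Since $|g_l|\le C/(1+|l-n|)$ on $I_n$, we also obtain
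\begin{equation}
\Big|\sup_{I_n}\Big|f-\sum_{|l-n|\le p}a_l^{(p)}g_l\Big|\,\Big|_2\le Cp^{-\eta}.
\label{eq:loc}
\end{equation}
Integrating over $I_n$ shows that $\{\int_{I_n}f\}$ is local. By induction, every $f_k$, $\Rh f_k$ and $\hat x_m$ is a convergent sinc series with local coefficients.

\emph{The sum over $k$.} Inequality \eqref{eq:geom} used only the convergence just proved. It shows that $\hat x_m$ is a Cauchy sequence for the seminorm $\limsup_L M_f(L)^{1/2}$. By Marcinkiewicz's theorem \cite{marc} (see also \cite{laulee}), the functions of finite power are complete for this seminorm. Hence $\hat x$ exists.

\emph{The limit over $L$.} Let $V_n=\int_{I_n}f^2$. By \eqref{eq:loc}, $V_n$ is within $Cp^{-\eta}$ in mean of a fixed continuous function of $\hat T_{n-2p},\dots,\hat T_{n+2p}$, bounded by $Cp^C$. Since $T_n\to\tau$, the means $\EX V_n$ have a limit $\mu$ as $|n|\to\infty$. The approximants are independent at distances above $4p$, so
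\[
\EX\Big|\frac1q\sum_{n=1}^q(V_n-\EX V_n)\Big|\le C\big(p^{-\eta}+p^Cq^{-1/2}\big).
\]
Taking $p$ to be a small power of $q$ makes this at most $Cq^{-\eta}$. Apply the Borel--Cantelli lemma along $q=i^r$ for a large integer $r$, and use $V_n\ge0$ between these values. This gives $q^{-1}\sum_{n=1}^qV_n\to\mu$ almost surely, and likewise for negative $n$. By \eqref{eq:times}, $M_f(L)\to\mu/\tau$. This applies to $f=\hat x_m$. The existence of the limit is preserved under convergence in mean power and under subtraction of $x\in L^2(\mathbb{R})$.
\end{proof}

\end{document}
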